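\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\ret}{ret}
\DeclareMathOperator{\es}{es}
\DeclareMathOperator{\ls}{ls}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{An Efficient Approximation Scheme for Truck--Multi-Drone Delivery in the En-Route Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the en-route model, a truck drives along a straight line at constant speed,
and \(k\) identical drones of limited range, faster than the truck, leave it to
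serve \(n\) deliveries, one per flight. We give a deterministic
\((1-\eps)\)-approximation for maximizing the number of deliveries served. Its
running time is \(f(\eps)\) times a fixed polynomial in the input length, where
\(f\) is triply exponential in \(1/\eps\). The fleet size, drone speed and range
are all part of the input, and none of them is augmented. The previous guarantee
was \(1-(k/(k+1))^k\), which is \(1/2\) for one drone and always below
\(1-e^{-1}\). The known hardness of the problem excludes a fully polynomial
scheme unless \(\mathrm P=\mathrm{NP}\). As a by-product, we obtain an
\(O(\log n/\log\log n)\)-approximation for minimum fleet size, whose ratio is
constant when the optimum is \(\Omega(\log n)\).
\end{abstract}

\textbf{Keywords:} truck-drone delivery; approximation schemes; throughput maximization

\section{Introduction}
\label{sec:intro}
A delivery truck that carries drones need not stop for customers who live away
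from its road. A drone can take off, drop a parcel, and catch up with the truck
farther along. The duration of such a flight depends on when it starts, so each
scheduling decision changes the cost of those that follow. Much of the work
following Murray and Chu~\cite{MC} concerns the choice of the truck's route.
Krizanc et al.~\cite{KNOP} isolate the scheduling question in their \emph{en-route}
model, where the route is a straight line. For one drone they prove strong
NP-hardness and give a greedy \(\tfrac12\)-approximation. Oommen and
Luo~\cite{OL} pass to a fleet of identical drones and pose two problems.
\begin{itemize}\setlength{\itemsep}{1pt}
\item \textbf{Maximum coverage}: maximize the number of deliveries made by \(k\) drones.
\item \textbf{Minimum fleet size}: make all \(n\) deliveries with the smallest possible number \(k^\ast\) of drones.
\end{itemize}
They show that running the greedy algorithm once per drone gives the ratios
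\(1-(k/(k+1))^k\) and \(O(1+\log(n/k^\ast))\), respectively. To our knowledge,
these are the best guarantees stated for the model.

Maximum coverage is a relative of non-preemptive throughput maximization, where
the same greedy ratio is due to Bar-Noy et al.~\cite{BGNS}. Chuzhoy et
al.~\cite{COR} obtain \(1-e^{-1}-\eps\), even when each job comes with an
arbitrary explicit list of intervals. For jobs with a time window and a fixed
processing time, Im et al.~\cite{ILM} obtain \(1-\eps\) when there are
sufficiently many machines. For any number of machines, the ratio has recently
risen to \(3/4-\eps\)~\cite{AGTW}, \(13/17-\eps\)~\cite{TX} and
\(11/12-\eps\)~\cite{CKK}. These three algorithms exchange jobs by comparing
their processing times. They do not apply directly to drones, because which of
two deliveries is quicker changes as the truck moves.

Our main result, Theorem~\ref{thm:main}, is a deterministic efficient
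polynomial-time approximation scheme for maximum coverage. It serves a
\(1-\eps\) fraction of the optimum on every instance \(I\) of the en-route model,
in time \(2^{2^{2^{O(1/\eps)}}}\poly(|I|)\). The polynomial does not depend on
\(\eps\), on the number of drones, or on their speed. Uniformity in the speed
matters, since the hardness reduction of~\cite{KNOP} uses a speed that grows
with the instance.

The outline of the algorithm comes from throughput maximization. Sampling a
fractional solution block by block, after a greedy treatment of crowded blocks,
goes back to~\cite{COR}. From Armbruster et al.~\cite{AGTW} we take the
rematching of jobs to sampled slots, its analysis by grouping, the choice of
blocks and superblocks among many scales, and the use of color coding to
generate configurations. Exchanges between the slots of different jobs are
developed further in~\cite{TX,CKK}, and our division of a delivery's capacity
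and our variance estimate parallel those of~\cite{CKK}. The new ingredient is a
geometric decomposition (Lemma~\ref{lem:chains}). At any point of the road,
\(p\) deliveries split into at most \(2\sqrt p\) sequences, each of which is
ordered by difficulty either for all earlier flights or for all later flights.
Applying this recursively produces so few sequences that rematching recovers
almost everything lost by sampling a delivery more than once.

Finally, the fractional schedules that we compute can be fed to standard
randomized rounding. This serves all deliveries with
\(O(\min\{k^\ast+\log n,\ k^\ast\log n/\log\log n\})\) drones
(Theorem~\ref{thm:fleet}).

\section{Model and Preliminaries}
\label{sec:model}
We use the model of~\cite{KNOP,OL}. At time \(t\ge0\) the truck is at \((t,0)\).
Each drone starts on the truck, has speed \(v>1\), and can fly distance \(R\)
between two visits to the truck. It carries one parcel at a time, and handling
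and recharging are instantaneous. The set \(D\) consists of \(n\) deliveries.
Delivery \(d\) is located at \((x_d,y_d)\) with \(y_d>0\), and locations may
coincide. The numbers \(v,R,x_d,y_d^2\) are rationals given in binary, and
\(|I|\) is the input length. We assume that each delivery can be served on its
own and that \(1\le k\le n\).

\paragraph{Slots and flights.}
A \emph{slot} is an interval \([s,r)\) with \(0\le s<r\le s+R/v\). A delivery
\(d\) \emph{fits} this slot if
\begin{equation}\label{eq:fit}
\|d-(s,0)\|+\|d-(r,0)\|\le v(r-s).
\end{equation}
In that case a drone launched at \(s\) serves \(d\) and is back by time \(r\),
having flown at most \(R\). A \emph{flight} is a slot together with a delivery
that fits it. The \emph{load} of a multiset of flights is the largest number of
its slots containing a common time. Intervals of load \(k\) can be split greedily
into \(k\) families of disjoint intervals. Thus a \(k\)-drone \emph{schedule} is
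simply a set of flights with distinct deliveries and load at most \(k\).

For \(t\ge0\), let \(\nxt(t,d)\) be the least \(r\) such that \(d\) fits a slot
\([s,r)\) with \(s\ge t\), or \(+\infty\) if there is none. This function is
nondecreasing in \(t\). Krizanc et al.~\cite[Sec.~2]{KNOP} give closed formulas
for the launch window \([\es(d),\ls(d)]\) and the return time \(\ret(s,d)\).
In their notation, \(\nxt(t,d)=\ret(\max\{t,\es(d)\},d)\) for \(t\le\ls(d)\),
and \(\nxt(t,d)=+\infty\) otherwise. Evaluating it takes \(O(1)\) arithmetic
operations and square roots.

Put \(\delta=\min\{1,\min_d y_d^2\}/v\), and call the nonnegative multiples of
\(\delta\) \emph{grid times}. By~\eqref{eq:fit}, a flight for \(d\) has length at
least \(2y_d/v\ge2\delta\). Hence every flight has a grid time in its interior.

\paragraph{Exchanging deliveries.}
The rounding in Section~\ref{sec:small} rests on the following geometric fact.

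\begin{lemma}[One-sided exchange]\label{lem:exchange}
Suppose that \(\|d'-(\tau,0)\|\le\|d-(\tau,0)\|\) and that \(d\) fits \([s,r)\).
Then \(d'\) also fits \([s,r)\) if \(x_{d'}\le x_d\) and \(r\le\tau\), or if
\(x_{d'}\ge x_d\) and \(s\ge\tau\).
\end{lemma}
\begin{proof}
For every real \(u\),
\[
\|d'-(u,0)\|^2-\|d-(u,0)\|^2
=\|d'-(\tau,0)\|^2-\|d-(\tau,0)\|^2+2(\tau-u)(x_{d'}-x_d).
\]
In both cases the right side is nonpositive for \(u\in\{s,r\}\). Replacing \(d\)
by \(d'\) therefore increases neither distance in~\eqref{eq:fit}.
\end{proof}

\paragraph{Limited independence.}
Let \(T\) be a prime. The values of a uniformly random polynomial of degree at
most two over \(\mathbb F_T\) are \(T\) uniform, three-wise independent elements
of \(\mathbb F_T=\{0,\dots,T-1\}\). All random choices in
Section~\ref{sec:coverage} are made in this way. Trying all \(T^3\) polynomials
turns each guarantee in expectation into a deterministic one.

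\section{Problem I: Maximum Coverage with a Fixed Fleet}
\label{sec:coverage}
Fix an integer \(L\ge5\) and put \(\eps=1/L\). Let \(m\ge1\) be the optimum
coverage. We may assume that \(m\) is known, since we can try all \(n\) values and
keep the best schedule found. Our goal is to serve \((1-10\eps)m\) deliveries.
We first compute a fractional schedule and then round it, treating \(k\ge L^3\)
and \(k<L^3\) separately.

\subsection{Plans and fractional schedules}
We relax the problem by allowing a delivery to be repeated, provided that its
copies belong to different rounds.

\begin{definition}[Plan]
A \emph{\((\kappa,K,\rho)\)-plan} consists of grid times
\(0=t_0\le\dots\le t_\rho\) and \(\rho\) \emph{rounds}. Round \(h\) is a possibly
empty \(\kappa\)-drone schedule with at most \(K\) flights, all contained in
\([t_{h-1},t_h)\).
\end{definition}

A plan has load at most \(\kappa\), and it remains a plan when flights are deleted.

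\begin{lemma}[Cutting into rounds]\label{lem:rounds}
A \(\kappa\)-drone schedule with \(p\ge1\) flights contains a
\((\kappa,K,\lceil p/K\rceil)\)-plan with at least \((1-\kappa/K)p\) flights.
\end{lemma}
\begin{proof}
Mark a grid time in the interior of each flight. Sort the flights by their marks
and cut them into \(\rho=\lceil p/K\rceil\) consecutive groups of size at most
\(K\). For \(1\le h<\rho\), let \(t_h\) be the last mark in group \(h\), and delete
the at most \(\kappa\) flights having \(t_h\) in their interior. Let \(t_\rho\) be a
grid time after all returns. A surviving flight of group \(h\) has its mark in
\([t_{h-1},t_h]\) and has neither endpoint of this interval in its interior. It is
therefore contained in \([t_{h-1},t_h)\). At most
\(\kappa(\rho-1)\le\kappa p/K\) flights are deleted.
\end{proof}

\begin{lemma}[Heaviest plan]\label{lem:oracle}
Let \(\kappa\le K\) and \(\rho\le n\), and give each delivery a weight in
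\(\{0,\dots,q\}\). A \((\kappa,K,\rho)\)-plan of maximum weight, counting
repetitions, can be found in time \(2^{O(K\log K)}\poly(q,|I|)\).
\end{lemma}
\begin{proof}
For a grid time \(t\) and an integer \(0\le W\le Kq\), let \(e(t,W)\) be the earliest
grid time by which a round of weight exactly \(W\), starting at \(t\), can end
(\(+\infty\) if there is no such round). We compute it by color coding~\cite{AYZ}.
By~\cite{NSS}, one can construct in time \(2^{O(K)}\poly(n)\) a family of maps
\(D\to\{1,\dots,K\}\) such that every set of at most \(K\) deliveries is colored
injectively by some member. Enumerate these maps, together with the at most
\(K!\,(K+1)^\kappa\) ways to give each drone an ordered list of colors with no
color used twice overall.

Consider one drone and its list. For each prefix of the list and each weight,
store the earliest time at which the drone can finish deliveries having these
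colors, in this order, and this total weight. Since \(\nxt\) is monotone, each
entry is obtained from those of the preceding prefix by trying every delivery of
the next color. Then combine the drones one at a time, minimizing the latest
finishing time for each total weight, and round up to the grid. Distinct colors
guarantee distinct deliveries, and every round is consistent with one of the
enumerated choices. The minimum over all choices is thus \(e(t,W)\).

Let \(G(h,W)\) be the earliest end of a plan with \(h\) rounds and weight \(W\).
We have \(G(0,0)=0\) and \(G(0,W)=+\infty\) for \(W>0\). As \(e\) is nondecreasing
in \(t\),
\[
G(h,W)=\min_{0\le W'\le\min\{W,Kq\}}e\bigl(G(h-1,W-W'),W'\bigr).
\]
We return a plan attaining the largest \(W\le\rho Kq\) with \(G(\rho,W)<+\infty\).

Every finite grid time that occurs is at most \(\max_d\ls(d)+R/v+\delta\), so it
has \(\poly(|I|)\) bits. Every other time arises from a grid time and the input by
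\(O(K)\) arithmetic operations and square roots. Such numbers are algebraic, of
degree \(2^{O(K)}\) and bit size \(2^{O(K)}\poly(|I|)\). By root separation bounds
(see~\cite{BFMS}), they can be compared and rounded exactly in time
\(2^{O(K)}\poly(|I|)\).
\end{proof}

The last observation also covers all later comparisons of times and all tests
of~\eqref{eq:fit}, since we only use slots produced by Lemma~\ref{lem:oracle}.
We next average plans so that each delivery is used at most once on average.
The method is online gradient descent~\cite{Zin}.

\begin{lemma}[Fractional schedule]\label{lem:frac}
Let \(\kappa\le K\), \(\rho\le n\) and \(\lambda\le2n\). Suppose that some
\(\lambda\) plans with parameters \((\kappa,K,\rho)\) together contain at least
\(M\) distinct deliveries. In time \(2^{O(K\log K)}\poly(L,|I|)\) we can find a
prime \(T\) with \(n\le T\le\poly(L,n)\) and multisets of flights
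\(P_0,\dots,P_{T-1}\) such that
\begin{enumerate}\setlength{\itemsep}{1pt}
\item each \(P_j\) arises from \(\lambda\) copies of one such plan by deleting flights;
\item each delivery has at most \(T\) flights in \(P_0,\dots,P_{T-1}\) together;
\item the total number of flights is at least \((M-\eps)T\).
\end{enumerate}
\end{lemma}
\begin{proof}
Let \(q=4n^5L\), choose a prime \(T\in[qnL,2qnL]\), and set
\(w^0=0\in[0,1]^D\). For \(j=0,\dots,T-1\), let \(P_j\) consist of \(\lambda\) copies
of a heaviest plan for the weights \(w^j\), and let \(a^j_d\) count its flights for
\(d\). Obtain \(w^{j+1}\) from \(w^j-(a^j-\mathbf 1)/q\) by clipping each coordinate
to \([0,1]\). All weights are multiples of \(1/q\), so Lemma~\ref{lem:oracle} applies.

Define \(\Phi_j(w)=\sum_d(w_da^j_d+1-w_d)\). Under \(w^j\), the multiset \(P_j\) weighs
at least as much as the \(\lambda\) plans of the hypothesis. If their
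multiplicities replace \(a^j\), each of their deliveries contributes at least
\(1\) to the sum, and every other delivery at least \(0\). Hence
\(\Phi_j(w^j)\ge M\).

For any \(u\in[0,1]^D\), clipping does not increase the distance to \(u\). Also
\(\|a^j-\mathbf 1\|^2\le4n^5\), because \(0\le a^j_d\le\lambda\rho\le2n^2\). Therefore
\[
\|w^{j+1}-u\|^2\le\|w^j-u\|^2-\frac2q\bigl(\Phi_j(w^j)-\Phi_j(u)\bigr)+\frac{4n^5}{q^2}.
\]
Summing over \(j\) gives
\[
\sum_j\Phi_j(u)\ge TM-\frac{qn}2-\frac{2n^5T}{q}\ge(M-\eps)T.
\]
Take \(u_d=1\) if \(\sum_ja^j_d\le T\), and \(u_d=0\) otherwise. The left side
becomes \(\sum_d\min\{T,\sum_ja^j_d\}\). It remains to delete, for each delivery,
its flights in excess of \(T\).
\end{proof}

From now on, copies of a flight are regarded as different flights. Each has
\emph{mass} \(1/T\), so the flights of any one delivery have total mass at most \(1\).

\subsection{Large fleets}
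With many drones the load of a random selection is concentrated, and each
delivery can choose its own flight. This is the principle behind the
many-machine result of~\cite{ILM}.

\begin{lemma}\label{lem:large}
If \(k\ge L^3\), a schedule with at least \((1-5\eps)m\) flights can be found in
time \(2^{O(L\log L)}\poly(|I|)\).
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:rounds} to each drone of an optimal schedule, adding empty
rounds as needed. This shows that Lemma~\ref{lem:frac} applies with
\((\kappa,K,\rho,\lambda)=(1,L,n,k)\) and \(M=(1-\eps)m\). The resulting flights
have mass at least \((1-2\eps)m\), and those containing any given time have mass
at most \(k\).

Label the flights of each delivery \(d\) by distinct elements of \(\mathbb F_T\).
Draw three-wise independent uniform \(\xi_d\in\mathbb F_T\), and select the flight
of \(d\) labeled \(\xi_d\), if it exists. Discard a selected flight if at least
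\((1+\eps)k\) other selected flights contain its launch time. Given that a flight
is selected, the number of these others is a sum of pairwise independent
indicators, with mean and variance at most \(k\). By Chebyshev's inequality, the
flight is discarded with probability at most \(1/(\eps^2k)\le\eps\).

The load of the survivors is attained at one of their launch times, so it is at
most \((1+\eps)k+1\le(1+2\eps)k\). Split them into at most that many single-drone
schedules and keep the \(k\) largest. The expected coverage is at least
\((1-\eps)(1-2\eps)m/(1+2\eps)\ge(1-5\eps)m\).
\end{proof}

\subsection{Small fleets}
\label{sec:small}
Now let \(k<L^3\). Define
\[
K_i=L^{4\cdot5^i}\quad(0\le i\le L),\qquad K=K_L,\qquad\rho=\lceil m/K\rceil.
\]
Use Lemmas~\ref{lem:rounds} and~\ref{lem:frac} with \(\kappa=k\), \(\lambda=1\) and
\(M=(1-\eps)m\). After deleting surplus flights if necessary, we have
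\((k,K,\rho)\)-plans \(P_0,\dots,P_{T-1}\) whose total mass \(N\) satisfies
\begin{equation}\label{eq:N}
(1-2\eps)m\le N\le m.
\end{equation}

\paragraph{Blocks and superblocks.}
Sort all these flights by launch time, breaking ties arbitrarily. At level
\(i\), cut the list into consecutive parts of mass \(K_i\), the last part possibly
being lighter. Each level refines the next. Let \(\mu(d,B)\) be the mass of the
flights for \(d\) in a part \(B\), and put
\[
Q_i=\sum_d\ \sum_{B\text{ of level }i}\mu(d,B)^2.
\]
Each delivery has mass at most \(1\), so \(0\le Q_0\le\dots\le Q_L\le m\).
Choose \(i<L\) with \(Q_{i+1}-Q_i\le\eps m\). Call the parts of level \(i\)
\emph{blocks} and those of level \(i+1\) \emph{superblocks}. Our choice says that
\begin{equation}\label{eq:near}
\sum_d\ \sum_{\substack{\text{blocks }B\ne B'\\\text{in one superblock}}}\mu(d,B)\,\mu(d,B')\le\eps m,
\end{equation}
where the pairs are ordered. Set
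\[
b=K_i\ge L^4,\qquad H=Lb.
\]
Blocks have mass at most \(b\), and there are at most \(m/b\) boundaries between
them. Superblocks have mass at most \(b^5\le K\), and there are at most \(m/b^5\)
boundaries between them. The flights of one plan \(P_j\) in one block form a
(possibly empty) \emph{piece}. The partitions are kept fixed when flights are
deleted below, so~\eqref{eq:near} remains true.

\paragraph{Cleaning the pieces.}
The pieces of a block have at most \(b\) flights on average, but a single piece
may be much larger and may repeat deliveries. The next lemma removes both defects.

\begin{lemma}[Cleaning]\label{lem:clean}
We can reserve some blocks, schedule a set \(A\) of deliveries using flights of
these blocks, and retain a set \(F\) of flights in the other blocks, such that
\begin{enumerate}\setlength{\itemsep}{1pt}
\item each block boundary has a time \(\tau\) such that all scheduled or retained
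flights before the boundary end by \(\tau\), and all those after it start at or
after \(\tau\);
\item within \(F\), every piece has at most \(H\) flights, and their deliveries are
distinct and outside \(A\);
\item \(F\) has mass at least \(N-|A|-3\eps m\).
\end{enumerate}
\end{lemma}
\begin{proof}
First, for each block boundary, let \(\tau\) be the first launch time after it in
the original list. Delete the flights before the boundary that end after
\(\tau\). They all contain \(\tau\), so each plan has at most \(k\) of them. The
total mass deleted is at most \(km/b\le\eps m\), and the first property holds.

Second, start with \(A=\emptyset\). While some unreserved block has a piece with at
least \(H\) distinct deliveries outside \(A\), reserve that block, schedule one
flight of the piece for each of those deliveries, and add them to \(A\). A piece
has load at most \(k\), and flights in different blocks are now disjoint in time.
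The result is thus a schedule, and \(|A|\le m\). Consequently at most \(m/H\) blocks
are reserved, and their mass is at most \(bm/H=\eps m\). Remove from the plans all
flights in reserved blocks and all flights for deliveries in \(A\). This removes
mass at most \(\eps m+|A|\), and leaves fewer than \(H\) distinct deliveries in each piece.

Third, delete every piece that still meets two or more rounds of its plan.
A round has no repeated delivery, so a piece meeting \(h\ge2\) rounds has at most
\(Hh\le2H(h-1)\) flights. Both the rounds and the pieces of a plan are consecutive
in launch order. Hence the numbers \(h-1\), over the nonempty pieces of one plan,
sum to at most \(\rho-1\le m/K\). Each plan loses at most
\(2Hm/K\le2Lm/b^4\le\eps m\) flights, so the mass deleted is at most \(\eps m\).
Let \(F\) be what remains. Each of its pieces lies in one round, which gives the
second property.
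\end{proof}

\paragraph{Sample and Match.}
There are at most \(n\le T\) blocks. Draw pairwise independent uniform indices
\(\xi_B\in\mathbb F_T\), one for each block \(B\). Let \(S\subseteq F\) be the union,
over all blocks \(B\), of the retained piece of \(P_{\xi_B}\) in \(B\). Join a flight
of \(S\) to a delivery of \(D\setminus A\) if the delivery fits its slot, and compute
a maximum matching in this bipartite graph. Let \(\nu\) be its size. Output the
schedule for \(A\), together with each matched delivery in the slot to which it is
matched. By Lemma~\ref{lem:clean}, this is a \(k\)-drone schedule with
\(|A|+\nu\) flights.

Each flight of \(F\) is sampled with probability \(1/T\), so \(\E|S|\) is the mass of
\(F\). We must show that few sampled flights stay unmatched. Repetitions of a
delivery inside one superblock are rare by~\eqref{eq:near}. Repetitions across
superblocks may be frequent, and we handle them by the following structure, which
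is used only in the analysis.

\begin{definition}[Chain]
A \emph{chain} \(c\) is a sequence of distinct deliveries of \(D\setminus A\),
together with a set \(F_c\subseteq F\) of flights for these deliveries. For each
flight in \(F_c\), every delivery that precedes its own delivery in the sequence
must fit its slot.
\end{definition}

A delivery may belong to many chains.

\begin{lemma}[Chain decomposition]\label{lem:chains}
The set \(F\) can be partitioned into a set of \emph{fixed} flights and the flight
sets of
\[
C\le10m\sqrt{L/b^5}
\]
chains, so that the fixed flights of each delivery either have mass less than
\(\eps\) or lie in a single superblock.
\end{lemma}
\begin{proof}
By the Erd\H{o}s--Szekeres theorem~\cite{ES}, every sequence of \(p\ge1\) reals has
a weakly monotone subsequence of length at least \(\sqrt p\). Since
\(p-\sqrt p\le(\sqrt p-\frac12)^2\), induction shows that the sequence splits into
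at most \(2\sqrt p\) weakly monotone subsequences.

Place the superblocks, in order, at the leftmost leaves of a complete binary
tree. Initially all flights of \(F\) are fixed. Process the internal nodes from
the root downward, skipping those whose right subtree contains no superblock.
At a node \(u\), let \(\tau\) be the time that Lemma~\ref{lem:clean} assigns to the
boundary between its two subtrees. Let \(D_u\) consist of the deliveries whose
currently fixed flights have mass at least \(\eps\) and all lie below \(u\).
Sort \(D_u\) by nondecreasing distance from \((\tau,0)\), and split this list into
at most \(2\sqrt{|D_u|}\) subsequences with weakly monotone \(x\)-coordinates.

Each subsequence becomes a chain \(c\). If its \(x\)-coordinates are nondecreasing,
move into \(F_c\) the fixed flights of its deliveries in the left subtree.
Otherwise they are nonincreasing, and we move those in the right subtree.
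The two cases of Lemma~\ref{lem:exchange} show that \(c\) is a chain.
Afterwards, the fixed flights of each \(d\in D_u\) lie below a single child of \(u\).
By induction, a delivery whose fixed mass never falls below \(\eps\) ends with all
its fixed flights at one leaf.

If \(u\) has height \(h\ge1\), the mass below it is at most \(2^hb^5\), so
\(|D_u|\le2^hb^5L\). Number the superblock boundaries \(1,2,\dots\) from the left.
The processed nodes of height \(h\) correspond to the boundaries numbered by odd
multiples of \(2^{h-1}\), so there are at most \(2^{1-h}m/b^5\) of them. Thus
\[
C\le\sum_{h\ge1}\frac{2^{1-h}m}{b^5}\cdot2\sqrt{2^hb^5L}
=4m\sqrt{L/b^5}\sum_{h\ge1}2^{-h/2}\le10m\sqrt{L/b^5}.\qedhere
\]
\end{proof}

\begin{lemma}[Matching bound]\label{lem:match}
Sample and Match satisfies \(\E[\,|S|-\nu\,]\le5\eps m\).
\end{lemma}
\begin{proof}
Fix a decomposition as in Lemma~\ref{lem:chains}; it does not depend on the sample.
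Let \(X_d\) count the sampled fixed flights for \(d\). For \(d\) in a chain \(c\),
let \(Y_{c,d}\) count the sampled flights for \(d\) in \(F_c\). Since \(d\) has mass at
most \(1\), we have \(\E X_d+\sum_c\E Y_{c,d}\le1\). Define
\[
\theta_{c,d}=\frac{\E Y_{c,d}}{1-\E X_d},\qquad Z_{c,d}=Y_{c,d}+\theta_{c,d}X_d,
\]
with \(\theta_{c,d}=0\) if \(\E X_d=1\). Then
\begin{equation}\label{eq:theta}
\sum_c\theta_{c,d}\le1,\qquad \E Z_{c,d}=\theta_{c,d},\qquad
\sum_{c,d}\E Z_{c,d}\le\E|S|\le m.
\end{equation}

\emph{Reduction to prefixes.}
By the deficiency form of Hall's theorem, some \(S'\subseteq S\), with neighborhood
\(U\subseteq D\setminus A\), satisfies \(|S|-\nu=|S'|-|U|\). Let \(U_c\) be the longest
prefix of chain \(c\) contained in \(U\). A fixed flight of \(S'\) has its delivery in
\(U\). A flight of \(S'\cap F_c\) has its delivery in \(U_c\), by the definition of a
chain. Therefore
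\[
|S|-\nu\le\sum_{d\in U}(X_d-1)+\sum_c\sum_{d\in U_c}Y_{c,d}.
\]
Write \(z_+=\max\{z,0\}\). For \(\theta\in[0,1]\) we have \(z\le z_++\theta z\).
Apply this to each \(d\in U\), with \(z=X_d-1\) and
\(\theta=\sum_{c:\,d\in U_c}\theta_{c,d}\). Using~\eqref{eq:theta}, we obtain
\begin{equation}\label{eq:def}
|S|-\nu\le\sum_d(X_d-1)_+
+\sum_c\ \max_{V\text{ a prefix of }c}\ \sum_{d\in V}(Z_{c,d}-\E Z_{c,d}),
\end{equation}
where the empty prefix is allowed. We bound the two terms separately.

\emph{Fixed flights.}
Let \(\mu_0(d,B)\le\mu(d,B)\) be the fixed mass of \(d\) in block \(B\). A piece has at
most one flight for \(d\), and the blocks are sampled pairwise independently. Hence
\[
2\,\E(X_d-1)_+\le\E[X_d(X_d-1)]=\sum_{B\ne B'}\mu_0(d,B)\,\mu_0(d,B').
\]
If \(\E X_d<\eps\), the right side is at most \(\eps\,\E X_d\), and these terms sum to
at most \(\eps m\). For every other delivery, only pairs of blocks in one superblock
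contribute, and these terms sum to at most \(\eps m\) by~\eqref{eq:near}. The first
term of~\eqref{eq:def} thus has expectation at most \(\eps m\).

\emph{Chains.}
Put \(g=L^2H=L^3b\). Since \(b\ge L^4\) and \(L\ge5\),
\begin{equation}\label{eq:gC}
gC\le10mL^{7/2}b^{-3/2}\le10mL^{-5/2}\le\eps m.
\end{equation}
For a segment \(\sigma\) of consecutive deliveries in a chain \(c\), write
\(Z_\sigma=\sum_{d\in\sigma}Z_{c,d}\). As \(\E Z_{c,d}\le1\), we can cut every chain
into segments with \(\E Z_\sigma\le g+1\), all but the last of which have
\(\E Z_\sigma\ge g\). By~\eqref{eq:theta} and~\eqref{eq:gC}, there are at most
\(m/g+C\le2m/g\) segments altogether.

Extending a prefix to the end of its last segment adds nonnegative variables of
total mean at most \(g+1\). The second term of~\eqref{eq:def} is therefore at most
\[
(g+1)C+\sum_\sigma|Z_\sigma-\E Z_\sigma|.
\]
Each sampled flight contributes at most \(1\) to \(Z_\sigma\). Thus \(Z_\sigma\) is a
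sum of pairwise independent block contributions in \([0,H]\), and
\(\Var Z_\sigma\le H\,\E Z_\sigma\). By the Cauchy--Schwarz inequality,
\[
\sum_\sigma\E|Z_\sigma-\E Z_\sigma|\le\sum_\sigma\sqrt{H\,\E Z_\sigma}
\le\sqrt{H\cdot\frac{2m}g\cdot m}=\sqrt2\,\eps m.
\]
Also \((g+1)C\le2\eps m\) by~\eqref{eq:gC}. Adding up gives
\(\E[\,|S|-\nu\,]\le(3+\sqrt2)\eps m\le5\eps m\).
\end{proof}

\begin{theorem}[Efficient approximation scheme]\label{thm:main}
There is a deterministic algorithm that, given \(\eps\in(0,1)\) and an instance
\(I=(v,R,k,D)\) of maximum coverage in the en-route model, returns a \(k\)-drone
schedule serving at least \(1-\eps\) times the optimum number of deliveries. Its
running time is
\[
2^{2^{2^{O(1/\eps)}}}\cdot|I|^{O(1)},
\]
where the implied constants are absolute.
\end{theorem}
\begin{proof}
It suffices to reach \((1-10\eps)m\) for \(\eps=1/L\) and then rescale \(\eps\).
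For \(k\ge L^3\), use Lemma~\ref{lem:large}. For \(k<L^3\),
Lemmas~\ref{lem:clean} and~\ref{lem:match} and inequality~\eqref{eq:N} give
\[
\E[\,|A|+\nu\,]\ge|A|+(N-|A|-3\eps m)-5\eps m\ge(1-10\eps)m.
\]
We enumerate the sample space and keep the best outcome. Lemma~\ref{lem:frac}
takes time \(2^{O(K\log K)}\poly(L,|I|)\), where \(K=L^{4\cdot5^L}=2^{2^{O(L)}}\).
Choosing the level, cleaning and matching need only \(\poly(L,n)\) further
operations, each taking time \(2^{O(K)}\poly(|I|)\).
\end{proof}

\paragraph{Tightness Discussion.}
Unless \(\mathrm P=\mathrm{NP}\), the dependence on \(1/\eps\) cannot be made
polynomial. Taking \(\eps=1/(n+1)\) would then compute the optimum in polynomial
time, and this is NP-hard already for \(k=1\) when \(v\) is part of the
input~\cite[Thm.~1]{KNOP}.

\section{Problem II: Minimum Fleet Size}
\label{sec:fleet}
By Theorem~\ref{thm:main}, \(k^\ast\) drones can be scheduled in polynomial time to
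serve all but any fixed fraction of the deliveries. To serve every delivery, we
combine Lemma~\ref{lem:frac} with the randomized rounding of Raghavan and
Thompson~\cite{RT}.

\begin{theorem}[Fleet-size bound]\label{thm:fleet}
A deterministic polynomial-time algorithm serves all deliveries with
\[
O\left(\min\left\{k^\ast+\log n,\ \frac{k^\ast\log n}{\log\log n}\right\}\right)
\]
drones.
\end{theorem}
\begin{proof}
By trying all values, we may assume that \(k=k^\ast\) is known. Split the flights
of each drone in an optimal solution into those in odd positions and those in
even positions. Two consecutive flights of one class are separated by a flight of
the other, and hence by a grid time. Each class is thus a \((1,1,n)\)-plan, and
these \(2k\) plans contain all deliveries.

Apply Lemma~\ref{lem:frac} with \(\lambda=2k\), \(M=n\) and \(L=5\). It returns at least
\((n-\frac15)T\) flights and at most \(T\) per delivery, so every delivery has at
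least \(4T/5\) flights. Choose one flight for each delivery, uniformly and
independently. Any time lies in at most \(2kT\) flights, and hence in at most
\(5k/2\) chosen flights in expectation. By the Chernoff bound, it lies in at least
\(z\ge7k\) chosen flights with probability at most \((7k/z)^z\).

The load is attained at one of the at most \(nT=n^{O(1)}\) launch times. For a large
enough constant \(c\), both \(z=c(k+\log n)\) and \(z=ck\log n/\log\log n\) satisfy
\(nT(7k/z)^z\le\frac12\). With probability at least \(\frac12\), the load is therefore
below the smaller of these values. Such a choice is found deterministically by
the method of conditional expectations, applied to the sum of the exponential
moments in these Chernoff bounds~\cite{Rag}.
\end{proof}

\section{Conclusion and Open Problems}
\label{sec:conclusion}
Maximum coverage in the en-route model has a deterministic efficient
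approximation scheme for any number of identical drones, and it has no fully
polynomial one unless \(\mathrm P=\mathrm{NP}\). The geometry enters the rounding
only through Lemma~\ref{lem:exchange}, which lets the Erd\H{o}s--Szekeres theorem
organize the competition between distant flights into few chains. Minimum fleet
size can be approximated within \(O(\log n/\log\log n)\).

Our scheme is far from practical, and it is open whether a singly exponential
dependence on \(1/\eps\) suffices. The proof counts flights whenever it deletes
them, so it does not cover deliveries with arbitrary profits. It also remains
open whether minimum fleet size has a constant-factor approximation when
\(k^\ast=o(\log n)\).

\end{document}
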